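# On the Worst-Case Price of Markov Data in Learning and Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of policy optimization often count $N$ steps of a Markov chain as $N/t_{\rm mix}$ independent samples. We show that this rule is false as a general principle, and we determine the worst-case rule that replaces it. Consider uniformly ergodic chains with regeneration time $\tau$, a quantity within constant factors of $t_{\rm mix}$. Consider also nonnegative losses with mean at most $1$ and second moment at most $W$, such as importance-weighted failure rates. To match an arbitrary algorithm run on $n$ independent samples within additive risk $\varepsilon$, the necessary and sufficient trajectory length is

$$(1+o(1))\,n\tau\Lambda,\qquad \Lambda=\ln\min\{W/\varepsilon^2,\ \sqrt{Wn}/\varepsilon,\ n/\varepsilon\},$$

as $n,\Lambda\to\infty$ with $\varepsilon$ below a universal constant. The lower bound holds for all learners. Its construction also gives a binary-reward problem whose minimax rate is $n^{-1/2}$ on independent data and $\sqrt{\tau\ln(N/\tau)/N}$ on Markov data. On the computation side, constant accuracy for losses in $[0,1]$ takes only $O(n\tau)$ steps. A black-box learner that evaluates polynomially many policies, however, needs $(1-o(1))n\tau\ln n$ steps in the worst case. Our upper bound applies to trust-region outer iterations of Group Relative Policy Optimization (GRPO) on an exogenous Markov prompt stream.

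## 1 Introduction

Policy optimization methods such as GRPO (Shao et al., 2024) are easiest to analyze when their training episodes are independent. Episodes collected from a running environment usually are not. Anonymous (under review) study GRPO under Markov dependence. They summarize their bounds by an effective sample size of order $N/t_{\rm mix}$ and argue that the resulting rate $\sqrt{t_{\rm mix}/N}$ is minimax optimal.

Their generalization bounds include a capacity term for the policy class. An overparameterized policy may generalize for reasons that no such term captures. This leads to a more basic question. *If some algorithm works with $n$ independent samples, how long a trajectory is needed to do equally well?*

The classical answer is thinning. One keeps a single state in every $O(t_{\rm mix}\ln(n/\varepsilon))$, and the retained sample is then $\varepsilon$-close to independent (Yu, 1994). The logarithm has been removed in many special cases, so it is tempting to regard it as an artifact of the proof. We show that a logarithm is unavoidable, but that it can be much smaller than the one thinning pays. Its size depends on how well one policy can be evaluated from data logged by another, and on how many policies the learner can afford to evaluate.

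**Notation.** We write $n$ for the number of independent samples, $N$ for the trajectory length and $\mu$ for the stationary law. The *overhead* $u\approx N/(n\tau)$ is the number of regeneration times spent per independent sample. Our two rates are

$$\Delta_2(u)=\min\big\{\sqrt{We^{-u}},\ \sqrt{Wn}\,e^{-u},\ ne^{-u}\big\},\qquad \Delta_\infty(u)=\min\{W,n\}\,e^{-u}.$$

The constants $c,C>0$ are universal and may change between occurrences.

**Our contributions.** All results concern uniformly ergodic chains, and all lower bounds are worst-case over problems.

- **A transfer theorem for arbitrary algorithms.** With overhead $u$, any algorithm can be matched up to additional risk $O(u^3\Delta_2)$, provided the loss has second moment at most $W$. No capacity, stability or smoothness assumption is needed (Theorem 1).
- **A matching lower bound.** No learner improves on this by more than a polynomial factor in $u$ (Theorem 2). This determines the required trajectory length, including its leading constant (Corollary 2).
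- **A separation of minimax rates.** For every $a\in(0,1]$, one fixed binary-reward problem has rate $n^{-a}$ on independent data and $(\tau\ln(N/\tau)/N)^a$ on Markov data (Theorem 3).
- **A computation–sample trade-off.** At constant accuracy, black-box learners need $\exp(\Omega(ne^{-u}))$ policy evaluations, and $\exp(O(u^2+une^{-u}))$ suffice (Theorems 1 and 4).

**Road-map.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats generalization and Section 5 treats computation. The Appendix contains all proofs.

## 2 Related Works

### 2.1 Theoretical Analysis of GRPO

Zhou et al. (2026) analyze the GRPO gradient as a U-statistic, and Zhu et al. (2026) give non-vacuous generalization bounds for training with verifiable rewards. Our starting point is the mixing-time analysis of Anonymous (under review), although we use none of its results. The second moment of the importance weights is the standard measure of off-policy difficulty (Cortes et al., 2010).

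### 2.2 Learning from Dependent Data

Blocking and thinning are the standard general-purpose tools (Yu, 1994; Mohri & Rostamizadeh, 2008). The recent black-box transfer theorem of Habib & Shihab (2026) is of this kind and has the error $ne^{-u}$ of thinning.

Sharper results use special structure. Examples are concentration for sums and bounded-difference functions (Paulin, 2015), least squares (Nagaraj et al., 2020; Ziemann & Tu, 2022), and smooth optimization (Even, 2023). Elsewhere a logarithmic gap has remained between the upper bound and a lower bound linear in $t_{\rm mix}$, as in missing-mass estimation (Pananjady et al., 2024).

We do not settle any of these particular problems. We work in the general learning setting, where learnability does not require uniform convergence (Shalev-Shwartz et al., 2010). We know of no earlier reduction that improves on thinning in this generality, and no earlier proof that a logarithm is necessary in it.

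### 2.3 Regeneration and Black-Box Reductions

Our upper bound combines several known ideas.

- Chain splitting is due to Nummelin (1978) and Athreya & Ney (1978).
- The representation of the stationary law in Lemma 2 underlies exact sampling methods (Murdoch & Green, 1998; Hobert & Robert, 2004).
- Running a learner on many versions of a sample and validating the outputs appears in Hopkins et al. (2022).
- Leaving a default policy only on significant evidence follows Thomas et al. (2015).

Blanc & Valiant (2024) give a task-independent reduction for a different model, that of adversarial corruption, with polynomial overhead.

## 3 Preliminaries

### 3.1 Ergodic Chains and Regeneration Time

**Definition 1 (Regeneration time).** Let $\tau\ge1$. A Markov kernel $P$ with stationary law $\mu$ belongs to $\mathfrak M(\tau)$ if, for each $k\ge1$, there is a nonnegative measure $\nu_k$ of mass at least $1-4e^{-k/\tau}$ such that $P^k(x,\cdot)\ge\nu_k$ for all $x$.

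Let $t_{\rm mix}$ be the first $k$ with $\sup_x\|P^k(x,\cdot)-\mu\|_{\rm TV}\le1/4$. The two time scales are known to be equivalent (see Wang et al., 2023). Appendix A gives a short proof.

**Lemma 1.** On a countable state space, $P\in\mathfrak M(3t_{\rm mix})$. Conversely, $P\in\mathfrak M(\tau)$ implies $t_{\rm mix}\le4\tau$.

### 3.2 Learning Problems

**Definition 2 (Problem).** A *problem* consists of a parameter set $\Theta$, a known measurable loss $\ell(\theta,x)\ge0$, and a family $\mathcal P$ of laws. We require

$$L_\mu(\theta):=\mathbb E_{X\sim\mu}\,\ell(\theta,X)\le1\qquad\text{for all }\theta\in\Theta,\ \mu\in\mathcal P.$$

For $W\ge1$, the problem is *$W$-square-integrable* if $\mathbb E_\mu\ell(\theta,X)^2\le W$ for all $\theta$ and $\mu$. It is *$W$-bounded* if $\ell\le W$, which is a stronger condition.

A *base algorithm* $\mathcal A$ is any measurable, possibly randomized, map from $n$ states to $\Theta$. Its risk on independent data is

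$$R_n(\mu)=\mathbb E_{Z\sim\mu^n}L_\mu(\mathcal A(Z)).$$

A *learner* observes $X_1,\dots,X_N$ from an unknown chain with stationary law $\mu\in\mathcal P$ and returns $\hat\theta\in\Theta$.

### 3.3 The GRPO Training Loop

Suppose prompts $s_t$ follow a chain in $\mathfrak M(\tau)$ that the policy does not affect. For each prompt, the policy $\pi_{\theta_{\rm old}}$ draws $G$ responses $y_i$ with rewards $r_i\in[0,1]$. The resulting groups $X_t$ form a chain in $\mathfrak M(\tau)$. For $\pi_\theta\ll\pi_{\theta_{\rm old}}$, put

$$\ell(\theta,X)=\frac1G\sum_{i=1}^G w_i(\theta)(1-r_i),\qquad w_i(\theta)=\frac{\pi_\theta(y_i\mid s)}{\pi_{\theta_{\rm old}}(y_i\mid s)}.$$

Then $L_\mu(\theta)=1-J(\theta)$, where $J$ is the expected reward under the stationary prompt law. By Jensen's inequality, the problem is $e^D$-square-integrable on the trust region

$$\Theta_D(\theta_{\rm old})=\{\theta:\ \pi_\theta\ll\pi_{\theta_{\rm old}},\ \ln\mathbb E_\mu w_1(\theta)^2\le D\}.$$

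Any outer iteration whose output lies in this region is a base algorithm. It may use group normalization, clipping, a KL penalty and any number of SGDM or AdamW steps.

## 4 Generalization under Markov Dependence

### 4.1 Upper Bound for Arbitrary Algorithms

**Theorem 1 (Transfer).** Let $u\ge2$ and $N\ge n\tau u$. In each case below there is a learner whose guarantee holds for every base algorithm, every $P\in\mathfrak M(\tau)$ with stationary law $\mu\in\mathcal P$, and every initial state $X_0$.

(a) For $W$-square-integrable problems, $\ \mathbb EL_\mu(\hat\theta)\le R_n(\mu)+Cu^3\Delta_2(u)$.

(b) For $W$-bounded problems, $\ \mathbb EL_\mu(\hat\theta)\le 2R_n(\mu)+Cu^3\Delta_\infty(u)$.

The learner knows $n,u,\tau,W$ and uses $\mathcal A$ and $\ell$ only as black boxes. It generates and evaluates at most $Q$ parameters, where $\ln Q\le Cu(u+ne^{-u})$.

The proof is in Appendix B. After mild thinning, the trajectory contains an exactly independent subsample, obtained by deleting about $ne^{-u}$ states. The learner cannot tell which states these are. It runs $\mathcal A$ on every plausible deletion pattern and validates the results.

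For fixed $W$ and $\varepsilon$, the overhead is constant in $n$. Thinning has overhead $\ln(n/\varepsilon)$.

### 4.2 Multi-Iteration Guarantees

**Corollary 1 (GRPO).** In the setting of Section 3.3, let $\mathcal A_\theta$ be an outer iteration with values in $\Theta_D(\theta)$, and let $\varepsilon\le1/2$. Apply Theorem 1(a) to each of $K$ successive iterations, using consecutive stretches of one prompt stream. A stretch of $O\big(n\tau(D+\ln(1/\varepsilon))\big)$ groups per iteration gives both of the following.

(i) Suppose $\mathbb EJ(\mathcal A_\theta)\ge J(\theta)+\Gamma(\theta)$ on $n$ independent groups, for all $\theta$. Then

$$\frac1K\sum_{k<K}\mathbb E\,\Gamma(\theta_k)\le \frac1K+\varepsilon.$$

(ii) Let $J^\star=\sup J$, $\lambda\in(0,1]$ and $b\ge0$. Suppose $J^\star-\mathbb EJ(\mathcal A_\theta)\le(1-\lambda)(J^\star-J(\theta))+b$ on $n$ independent groups, for all $\theta$. Then

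$$J^\star-\mathbb EJ(\theta_K)\le(1-\lambda)^K+\frac{b+\varepsilon}{\lambda}.$$

Thus stationarity and Polyak–Łojasiewicz guarantees proved by one-step ascent carry over, with no new analysis of the optimizer. The conclusions concern GRPO with the added selection step.

### 4.3 Minimax Lower Bounds

**Theorem 2 (Matching lower bound).** Let $n\ge2$, $u\ge2$, $\tau,W\ge1$, $N\le(n-1)\tau u$ and $\delta>0$. There are a finite $W$-square-integrable problem and a base algorithm with $\sup_\mu R_n(\mu)\le\delta$ for which the following holds. Every learner has

$$\mathbb EL_\mu(\hat\theta)\ \ge\ c\min\{1,\ u^{-5}\Delta_2(u)\}$$

on some stationary reversible chain in $\mathfrak M(\tau)$ with $\mu\in\mathcal P$. The same statement holds for a $W$-bounded problem, with $\Delta_\infty$ in place of $\Delta_2$.

The learner here knows the loss and has unlimited computation. In the hard problem, a good parameter is a set of $n$ valid labels from distinct hidden classes. Independent samples supply such a set immediately, whereas a trajectory lingers in one class without showing it.

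The difficulty is that the loss is observable, so whatever penalizes a repeated class also reveals the classes. Appendix C balances these two effects with sparse random tests.

Let $N^\star$ be the least length with the following property. For every $W$-square-integrable problem and every $n$-sample base algorithm, some learner attains risk at most $R_n(\mu)+\varepsilon$ on all stationary chains in $\mathfrak M(\tau)$ with $\mu\in\mathcal P$.

**Corollary 2 (Sharp threshold).** Let $\Lambda=\ln\min\{W/\varepsilon^2,\sqrt{Wn}/\varepsilon,n/\varepsilon\}$. If $n\ge2$, $\varepsilon\le c$ and $\Lambda\ge C$, then

$$(n-1)\,\tau\,(\Lambda-12\ln\Lambda)\ \le\ N^\star\ \le\ \big\lceil n\tau(\Lambda+8\ln\Lambda)\big\rceil .$$

When $n\ge W/\varepsilon^2$, the overhead is $\ln W+2\ln(1/\varepsilon)$ to leading order. When $W\ge n$, plain thinning is optimal, including its leading constant.

The same construction changes the minimax rate of a single fixed problem.

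**Theorem 3 (Separation of minimax rates).** For each $a\in(0,1]$ there is a countable problem with $\ell\in\{0,1\}$ and $\min_\theta L_\mu(\theta)=0$ for all $\mu\in\mathcal P$, whose minimax risk is

- $\Theta(n^{-a})$ with $n$ independent samples;
- $\Theta\big((\tau\ln(N/\tau)/N)^a\big)$ with $N$ steps of a stationary chain in $\mathfrak M(\tau)$.

The second statement holds for all integers $\tau\ge1$ and all sufficiently large $N/\tau$. The constants depend only on $a$.

This is a one-step policy problem with binary reward $1-\ell$, in which the state is disclosed after the response. Actions do not affect the states, and each state determines the reward of every response. The lower bound therefore also covers learners that interact on-policy for any number of iterations.

At $a=1/2$, substituting $N/t_{\rm mix}$ for $n$ gives a rate that is too small by a factor of order $\sqrt{\ln(N/t_{\rm mix})}$. The parameter sets involved are very large, so this does not conflict with capacity-based bounds.

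## 5 Computation under Markov Dependence

At constant overhead, the learner of Theorem 1 evaluates exponentially many parameters. We show that this is necessary for a black-box method.

A *$Q$-query learner* sees the trajectory and may call $\mathcal A$ freely. It learns about the loss only by choosing at most $Q$ parameters $\theta$ adaptively and receiving the entire function $\ell(\theta,\cdot)$ for each.

**Theorem 4 (Query lower bound).** Let $n\ge2$, $\tau\ge1$, $N\le(n-1)\tau u$, $Q\ge0$ and $\delta>0$. There is a finite family of pairs $(\ell,P)$, with $\ell\in\{0,1\}$ and $P\in\mathfrak M(\tau)$ reversible, on which one base algorithm has $R_n\le\delta$. Every $Q$-query learner has, on some member of the family started in stationarity,

$$\mathbb EL_\mu(\hat\theta)\ \ge\ 1-(Q+1)\exp\big(-(n-1)e^{-u}\big)-\delta .$$

In this family, a query returns the exact population risk. The bound therefore also covers learners that deploy each candidate and measure its return.

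For losses in $[0,1]$, fixed $\varepsilon<1/2$ and $n\to\infty$, Theorems 1 and 4 and plain thinning give the following.

| Policy evaluations | Worst-case trajectory length |
|---|---|
| polynomial in $n$ | $(1+o(1))\,n\tau\ln n$ |
| $\exp(n^b)$, $0<b<1$ | $(1-b+o(1))\,n\tau\ln n$ |
| unrestricted | $O(n\tau)$ |

## 6 Conclusion

We determined the worst-case cost of replacing independent samples by a uniformly ergodic trajectory. It is $\tau\Lambda$ steps per sample, where $\Lambda$ reflects the target accuracy and the second moment of the loss. The logarithm can appear in the minimax rate itself, and where it can be avoided, avoiding it can require exponentially many policy evaluations.

The results have four limitations.

- The leading constant is exact in terms of $\tau$, and is known only up to a universal factor in terms of $t_{\rm mix}$.
- The hard problems are constructed. We do not claim that GRPO on a particular architecture pays the logarithm.
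- The computational lower bound is an oracle bound.
- For $W$-bounded problems with a purely additive guarantee, a gap remains between $\Delta_\infty$ and $\Delta_2$.

## References

Anonymous. On computation and generalization of Group Relative Policy Optimization. Manuscript under review.

K. B. Athreya and P. Ney. A new approach to the limit theory of recurrent Markov chains. *Trans. AMS*, 1978.

G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.

C. Cortes, Y. Mansour, and M. Mohri. Learning bounds for importance weighting. *NeurIPS*, 2010.

M. Even. Stochastic gradient descent under Markovian sampling schemes. arXiv:2302.14428, 2023.

D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

A. B. Habib and I. F. Shihab. Margin certificates for voting classifiers under mixing dependence. arXiv:2610.24166, 2026.

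J. P. Hobert and C. P. Robert. A mixture representation of π with applications in Markov chain Monte Carlo and perfect sampling. *Ann. Appl. Probab.*, 2004.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. AMS, 2017.

M. Mohri and A. Rostamizadeh. Rademacher complexity bounds for non-i.i.d. processes. *NeurIPS*, 2008.

D. J. Murdoch and P. J. Green. Exact sampling from a continuous state space. *Scand. J. Statist.*, 1998.

D. Nagaraj, X. Wu, G. Bresler, P. Jain, and P. Netrapalli. Least squares regression with Markovian data: Fundamental limits and algorithms. *NeurIPS*, 2020.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.

A. Pananjady, V. Muthukumar, and A. Thangaraj. Just wing it: Near-optimal estimation of missing mass in a Markovian sequence. arXiv:2404.05819, 2024.

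D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 2015.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

P. Thomas, G. Theocharous, and M. Ghavamzadeh. High confidence policy improvement. *ICML*, 2015.

S. Wang, J. Blanchet, and P. Glynn. Optimal sample complexity for average reward Markov decision processes. arXiv:2310.08833, 2023.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 1994.

H. Zhou, K. Ye, E. Xu, J. Zhu, Y. Yang, S. Gong, and C. Shi. Demystifying Group Relative Policy Optimization: Its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

Y. Zhu, R. Alur, and D. Kang. Non-vacuous generalization bounds for reinforcement learning with verifiable rewards. arXiv:2607.14506, 2026.

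I. Ziemann and S. Tu. Learning with little mixing. *NeurIPS*, 2022.

# Appendix

## A Regeneration Lemmas

*Proof of Lemma 1.* Let $d(k)=\sup_x\|P^k(x,\cdot)-\mu\|_{\rm TV}$. For $y,z$ in the support of $\mu$, set

$$a_x(z)=\frac{P^k(x,z)}{\mu(z)},\qquad b_y(z)=\frac{P^k(z,y)}{\mu(y)},\qquad d_y=1-\sum_z\mu(z)\,(b_y(z)\wedge1).$$

Then $\sum_z\mu(z)(a_x(z)\wedge1)\ge1-d(k)$. Exchanging sums gives $\sum_y\mu(y)d_y\le d(k)$. Since $ab\ge(a\wedge1)+(b\wedge1)-1$ for $a,b\ge0$,

$$P^{2k}(x,y)\ \ge\ \mu(y)\sum_z\mu(z)a_x(z)b_y(z)\ \ge\ \mu(y)\,(1-d(k)-d_y)_+ .$$

The right side does not depend on $x$ and has total mass at least $1-2d(k)$. It also minorizes every higher power of $P$.

We have $d(jt_{\rm mix})\le2^{-j}$ (Levin & Peres, 2017, Section 4.5). Hence $P^k$ has a minorizing measure of mass at least $1-4\cdot2^{-k/(2t_{\rm mix})}\ge1-4e^{-k/(3t_{\rm mix})}$.

Conversely, $\mu=\mu P^k\ge\nu_k$, so $d(k)\le4e^{-k/\tau}$ and $t_{\rm mix}\le\lceil\tau\ln16\rceil\le4\tau$. ∎

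Now suppose $P^g(x,\cdot)\ge(1-\eta)\psi$ for all $x$, where $\psi$ is a probability measure and $0<\eta<1$. Write $P^g=(1-\eta)\psi+\eta H$ for a Markov kernel $H$.

The chain $Y_i=X_{ig}$ can then be generated with independent coins. At step $i\ge1$ the coin succeeds with probability $1-\eta$, in which case $Y_i\sim\psi$. Otherwise $Y_i\sim H(Y_{i-1},\cdot)$. Let $T_1<T_2<\cdots$ be the success times.

**Lemma 2 (Cycle ends).** From any initial state, the variables $Y_{T_{j+1}-1}$, $j\ge1$, are independent with law $\mu$.

*Proof.* The cycles $(Y_{T_j},\dots,Y_{T_{j+1}-1})$ are independent and identically distributed. The last state of a cycle has law $(1-\eta)\sum_{k\ge0}\eta^k\psi H^k$. Iterating the identity $\mu=(1-\eta)\psi+\eta\mu H$ shows that this law is $\mu$. ∎

## B Proofs of Theorem 1 and Corollary 1

Write $L=L_\mu$, and let $\Delta$ denote $\Delta_2$ in case (a) and $\Delta_\infty$ in case (b). In both cases $\Delta\ge e^{-u}$.

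**Step 1: cases covered by thinning.** Run $\mathcal A$ on $X_g,X_{2g},\dots,X_{ng}$ with $g=\lfloor\tau u\rfloor$. Given the past, each of these states is within $4e^{1-u}$ of $\mu$ in total variation. Sequential coupling gives

$$\mathbb EL(\hat\theta)\le R_n(\mu)+\min\{1,\ 4ne^{1-u}\}.\tag{1}$$

This proves the theorem if $n<u^2$, or if $u$ is below any fixed constant. It also proves it if $W\ge n$, because then $\Delta\ge\min\{1,ne^{-u}\}$.

From now on assume $n\ge u^2$ and $W<n$. Assume also that $u$ is large enough that $\eta:=4e^{5-u}$ satisfies $5\eta\le1/u$.

**Step 2: the candidates.** Set

$$g=\lceil\tau(u-5)\rceil,\qquad d=\lceil5n\eta+u\rceil,\qquad m=\lceil n/u\rceil .$$

Then $g\le\tau(u-4)$ and $d+m\le4n/u$, so $g(n+d+m)\le N$. Definition 1 gives $P^g\ge(1-\eta)\psi$ for some probability measure $\psi$.

Put $Y_i=X_{ig}$. For each $n$-element set $I\subseteq\{1,\dots,n+d\}$, compute $\theta_I=\mathcal A(Y_I)$, using one common random seed. Call $I_0=\{1,\dots,n\}$ the *default*. The number $Q=\binom{n+d}{d}$ of candidates satisfies

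$$\ln Q\le d\ln\big(e(1+n/d)\big)\le Cu(u+ne^{-u}).$$

For the analysis, extend the chain indefinitely and let $I^\ast=\{T_{j+1}-1:1\le j\le n\}$. By Lemma 2, $\mathbb EL(\theta_{I^\ast})=R_n(\mu)$.

We have $\max I^\ast=n+F$, where $F$ counts the failed coins before the $(n+1)$-th success. Since $\eta\le1/10$,

$$\mathbb Ee^F=\Big(\frac{1-\eta}{1-e\eta}\Big)^{n+1}\le e^{5n\eta}.$$

Therefore

$$\mathbb P(F>d)\le e^{-u},\qquad \mathbb P(I^\ast\ne I_0)\le\min\{1,(n+1)\eta\}.\tag{2}$$

**Step 3: validation.** Use the $m$ states $Y_{n+d+1},\dots,Y_{n+d+m}$. Both $\mu$ and the conditional law of each such state given the past dominate $(1-\eta)\psi$.

Let $0\le f\le B$ be a function determined by $Y_1,\dots,Y_{n+d}$ and the seed. At each validation state, the conditional mean of $f$ is within $B\eta$ of $\mu f$. Its conditional second moment is at most $\mu f^2+B^2\eta$.

We use Freedman's (1975) inequality in the following form. An average of $m$ martingale differences, each bounded by $B$ and of conditional variance at most $v$, exceeds $\sqrt{2vt/m}+2Bt/(3m)$ in absolute value with probability at most $2e^{-t}$.

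Take $t=u+\ln Q$ and $z=\eta+t/m$, so that $z\le Cu^3(e^{-u}+1/n)$. With probability at least $1-2e^{-t}$, the validation average $\hat f$ satisfies

$$|\hat f-\mu f|\le\sqrt{2z\,\mu f^2}+2Bz.\tag{3}$$

Apply (3) to each candidate, as follows.

- In case (a), take $B=\sqrt{W/z}$ and $f=\min\{\ell(\theta_I,\cdot),B\}$. Truncation changes the mean by at most $W/B$. Put $\xi=0$ and $\zeta=5\sqrt{Wz}$.
- In case (b), take $B=W$ and $f=\ell(\theta_I,\cdot)$, so that $\mu f^2\le WL(\theta_I)$. Put $\xi=1/7$ and $\zeta=6Wz$.

With probability at least $1-2e^{-u}$, the validation averages $\hat L_I$ then satisfy

$$|\hat L_I-L(\theta_I)|\le\xi L(\theta_I)+\zeta\qquad\text{for all candidates }I.\tag{4}$$

**Step 4: selection.** Give the default the score $(\hat L_{I_0}-\zeta)/(1+\xi)$. Give every other candidate the score $(\hat L_I+\zeta)/(1-\xi)$. Return a candidate of least score.

Assume (4). The default's score is at most its risk, and every other score is at least the corresponding risk. Hence $L(\hat\theta)\le L(\theta_{I_0})$.

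Moreover, the score of any candidate with risk $L$ lies between

$$\frac{(1-\xi)L-2\zeta}{1+\xi}\qquad\text{and}\qquad\frac{(1+\xi)L+2\zeta}{1-\xi}.$$

If $F\le d$, then $I^\ast$ is a candidate, so

$$L(\hat\theta)\le r^2L(\theta_{I^\ast})+6\zeta,\qquad r=\frac{1+\xi}{1-\xi}.$$

Use the first bound on $L(\hat\theta)$ when $I^\ast=I_0$ and the second otherwise. Use $L\le1$ when (4) fails or $F>d$. By (2),

$$\mathbb EL(\hat\theta)\le r^2R_n(\mu)+6\zeta\min\{1,(n+1)\eta\}+3e^{-u}.$$

In case (a), $r=1$. The middle term is at most $Cu^{3/2}\sqrt{We^{-u}}$ if $ne^{-u}\ge1$, and at most $Cu^{3/2}\sqrt{Wn}\,e^{-u}$ otherwise. Since $W<n$, each bound equals $Cu^{3/2}\Delta_2$ in its range.

In case (b), $r^2<2$ and the middle term is at most $Cu^3We^{-u}=Cu^3\Delta_\infty$. ∎

*Proof of Corollary 1.* Take $W=e^D$. For a sufficiently large universal $C'$, the choice $u=C'(D+\ln(1/\varepsilon))$ gives $Cu^3\sqrt{We^{-u}}\le\varepsilon$.

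Theorem 1 allows any initial state, so it applies conditionally on all earlier iterations. Thus the conditional mean of $J(\theta_{k+1})$ is at least its value under independent sampling, minus $\varepsilon$. Telescoping gives (i), and unrolling the recursion gives (ii). ∎

## C The Hard Problem

**Lemma 3.** Let $n\ge2$, $u\ge2$, $\tau\ge1$, $N\le(n-1)\tau u$, $1\le B\le n$ and $\delta>0$. There is a finite problem with $\ell\in\{0,B\}$ and $\min_\theta L_\mu(\theta)=0$ for all $\mu\in\mathcal P$ such that:

(i) for every $k\ge n$, some algorithm has risk at most $\delta/k$ on $k$ independent samples, for all $\mu\in\mathcal P$;

(ii) every learner has risk at least $c\min\{1,Be^{-u}/u^5\}$ on some stationary reversible chain in $\mathfrak M(\tau)$ with $\mu\in\mathcal P$.

### C.1 Construction

Let $M$ be a large integer. Throughout, $o(1)$ refers to $M\to\infty$ with all other parameters fixed, and is uniform over learners.

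**Labels.** A *label* is a pair $(a,b)\in[M]\times[M^2]$. Its *class* is $a$, and it is *valid* if $b\le M$. An unknown bijection $\sigma$ gives the labels public *names* in $[M^3]$. A parameter is a set $S$ of $n$ names.

**Tests.** There are two kinds of test.

- A *name test* lists one invalid name. The set $S$ fails it if $S$ contains that name.
- A *class test* lists all the names in one class. The set $S$ fails it if $S$ contains at least two of them.

Put $\gamma=B/(40nu^4)$. A random *table* is empty with probability $1-1/B$. Otherwise it includes each test independently with probability $\gamma$.

**States and loss.** A state consists of a name and a table. Under $\mu_\sigma$ they are independent, and the name is uniform among the valid names. Let $\mathcal P=\{\mu_\sigma\}$.

The loss $\ell(S,x)$ is $B$ if $S$ fails a test in the table of $x$, and $0$ otherwise. It can be computed without knowing $\sigma$. If $S$ fails $V(S)$ of all the tests, then

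$$L_{\mu_\sigma}(S)=1-(1-\gamma)^{V(S)}.\tag{5}$$

**The chain.** The name and the table evolve independently. At each step the table is redrawn with probability $1/\tau$, and the label *jumps* with probability $\alpha$.

With probability $\rho$, a jump is a *reset*, which draws a uniform valid label. Otherwise the jump draws a uniform valid label from the current class. We choose

$$(\alpha,\rho)=\begin{cases}(1,\ 1-e^{-1/\tau})&\text{if }\tau\le u,\\ (u/\tau,\ 1/u)&\text{if }\tau>u.\end{cases}$$

In both cases $\alpha\rho\ge1-e^{-1/\tau}$, and

$$\rho\ge\frac1{2u},\qquad 1-\rho\ge\frac1e,\qquad \alpha N\le(n-1)u^2,\qquad (1-\rho)^{\alpha N/(n-1)}\ge e^{-u-1}.\tag{6}$$

Each component is reversible, so their product is reversible. Once a reset and a table redraw have both occurred, the state has law $\mu_\sigma$. Hence $P^k(x,\cdot)\ge(1-2e^{-k/\tau})\mu_\sigma$. From states outside the support of $\mu_\sigma$, let the chain move directly to $\mu_\sigma$. Then $P\in\mathfrak M(\tau)$.

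### C.2 Proof of Lemma 3(i)

Split the $k$ observed names into $\lfloor k/n\rfloor$ batches of size $n$. Return the first batch that has distinct names and passes every test in the $k$ observed tables. If there is none, return any parameter.

Call a batch *bad* if two of its samples share a class. Batches are bad independently, each with probability at most $\beta=n^2/M$. A batch that is not bad has zero risk and passes every test. A bad batch is accepted with probability at most $(1-\gamma/B)^k$.

For $\beta\le1/2$, the risk is therefore at most

$$\beta^{\lfloor k/n\rfloor}+2\beta(1-\gamma/B)^k .$$

For large $M$, this is at most $\delta/k$ simultaneously for all $k\ge n$. ∎

### C.3 Proof of Lemma 3(ii)

Draw $\sigma$ uniformly. It suffices to bound the average risk. We tell the learner the times of all jumps and table redraws, but not which jumps are resets.

Let $J\sim{\rm Bin}(N-1,\alpha)$ be the number of jumps. Let $y_0,\dots,y_J$ be the successive names, so that jump $j$ leads from position $j-1$ to position $j$. The resets divide the positions $\{0,\dots,J\}$ into *runs*.

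Call a class *exposed*, or a name *flagged*, if its test occurs in an observed table. Let $\kappa$ be the fraction of exposed classes. Partition the names into *cells*: each exposed class is one cell, and all other names form one further cell. The learner knows the cells. Call position $j$ *hidden* if $y_j$ is not in an exposed class.

**Step 1: what the learner can see.** With probability $1-o(1)$, the names $y_j$ are distinct and different runs have different classes.

Consider a permutation of the unflagged names that preserves each cell. Composing $\sigma$ with it leaves the observed tables unchanged and preserves the prior. This symmetry has two consequences.

First, given the observations, all unobserved and unflagged names in a cell are equally likely to be valid. Each class has $M$ valid names. By a Chernoff bound and a union bound, with probability $1-o(1)$ each class has at least $M^2(1-\gamma)^N/2$ unflagged names. So, with probability $1-o(1)$, the output $S$ contains no valid name outside $\{y_0,\dots,y_J\}$.

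Second, condition on the tables, the jump and redraw times, the resets, the cells of the $y_j$, and the distinctness of the $y_j$. The names are then uniform among sequences of distinct unflagged names in the prescribed cells. At a cost of $o(1)$ in total variation, we may assume that they are always generated in this way. They then reveal nothing about the resets beyond their cells.

Let $f$ be the number of names in $S\setminus\{y_0,\dots,y_J\}$. Let $V'$ be $f$ plus the number of runs that contain two hidden positions whose names are in $S$. We have shown that $V(S)\ge V'$ with probability $1-o(1)$. By (5), it remains to bound $\mathbb E[1-(1-\gamma)^{V'}]$ from below in the modified experiment.

**Step 2: the posterior of the resets.** Consider a jump from a hidden position. With probability $1-\rho$ it is not a reset. With probability $\rho(1-\kappa)$ it is a reset that leads to another hidden position.

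The likelihood factorizes over jumps. So, given the observations, the jumps between two hidden positions are resets independently, each with probability

$$\rho'=\frac{\rho(1-\kappa)}{1-\rho\kappa}\le\rho .$$

**Step 3: few positions are exposed.** The expected number of tables drawn is at most $nu$. Each exposes a given class with probability $\gamma/B$. Hence $\mathbb E\kappa\le1/(40u^3)$.

Let $Z$ be the number of positions that are not hidden. The labels are independent of the tables, so (6) gives

$$\mathbb EZ=\mathbb E\kappa\cdot\mathbb E(J+1)\le\frac n{40u}.$$

Define the observable event

$$\mathcal E=\Big\{J\le\alpha N+1,\quad \kappa\le\frac12,\quad Z\le\frac{n-1}{2u}\Big\}.$$

A binomial median is at most the ceiling of the mean. Together with Markov's inequality, this gives

$$\mathbb P(\mathcal E)\ge\frac12-\frac1{160}-\frac1{10}>\frac13 .$$

On $\mathcal E$ we have $\rho'\ge\rho/2\ge1/(4u)$.

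**Step 4: every output has many close pairs.** Fix observations in $\mathcal E$ and fix the learner's randomness, so that $S$ is fixed. The hidden positions form at most $Z+1$ maximal intervals. At least $n-f-Z$ hidden positions carry names in $S$.

Within each interval, take all pairs of consecutive positions carrying names in $S$. Let their gaps, in order, be $g_1,\dots,g_p$. Then

$$\sum_ig_i\le J,\qquad f+p\ge n-1-2Z\ge(n-1)(1-1/u).$$

Treat the $f$ unobserved names as gaps of length zero. Jensen's inequality gives

$$\Sigma:=f+\sum_{i=1}^p(1-\rho)^{g_i}\ \ge\ (f+p)\,(1-\rho)^{J/(f+p)}.$$

By (6), $(1-\rho)^{J/(n-1)}\ge e^{-u-2}$. Also $(u+2)u/(u-1)\le u+6$ for $u\ge2$. Therefore

$$\Sigma\ge\tfrac14\,n\,e^{-u-6}.\tag{7}$$

**Step 5: close pairs fail tests.** For the $i$-th pair $(j,j')$, let $E_i$ be the event that $j$ and $j'$ lie in one run and that this run ends at $j'$. By Step 2, $E_i$ has conditional probability at least $\rho'(1-\rho)^{g_i}$.

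Different events $E_i$ identify different runs, so $V'\ge f+\sum_i\mathbb 1_{E_i}$.

The event $E_i$ depends only on jumps $j+1,\dots,j'+1$. The events with even $i$ are therefore independent, and so are those with odd $i$. Keep the parity class with the larger total probability. Then (7) gives

$$\mathbb E\big[(1-\gamma)^{V'}\,\big|\,\text{observations}\big]\le\exp\Big(-\frac{\gamma\Sigma}{8u}\Big)\le\exp\Big(-\frac{Be^{-u-6}}{1280\,u^5}\Big).$$

The average risk is thus at least

$$\frac13\Big(1-\exp\Big(-\frac{Be^{-u-6}}{1280\,u^5}\Big)\Big)-o(1).$$

Taking $M$ large completes the proof. ∎

## D Proofs of Theorem 2, Corollary 2 and Theorem 3

*Proof of Theorem 2.* For the $W$-bounded case, apply Lemma 3 with $B=\min\{W,n\}$.

For the square-integrable case, apply it with $B=\min\{n,u^5e^u\}$ and multiply the loss by $s=\min\{1,\sqrt{W/B}\}$. The second moment is then at most $s^2B\le W$, and the lower bound is $c\,sBe^{-u}/u^5$.

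- If $B=u^5e^u$, this equals $c\min\{1,u^{-5/2}\sqrt{We^{-u}}\}$.
- If $B=n$, it equals $c\,u^{-5}\min\{n,\sqrt{Wn}\}\,e^{-u}$.

Both are at least $c\min\{1,u^{-5}\Delta_2(u)\}$. ∎

*Proof of Corollary 2.* We have $\Delta_2(\Lambda)=\varepsilon$, and $e^{u/2}\Delta_2(u)$ is nonincreasing in $u$.

At $u=\Lambda+8\ln\Lambda$, the error in Theorem 1(a) is at most $Cu^3\varepsilon\Lambda^{-4}$. This is at most $\varepsilon$ for large $\Lambda$.

At $u=\Lambda-12\ln\Lambda$, Theorem 2 with $\delta=\varepsilon$ gives risk at least $c\min\{1,\varepsilon\Lambda\}$. For small $\varepsilon$ and large $\Lambda$, this exceeds $2\varepsilon\ge R_n(\mu)+\varepsilon$. ∎

*Proof of Theorem 3.* For each pair of integers $(N,\tau)$ with $N/\tau$ large, let $n$ be the least integer such that

$$(n-1)\tau u\ge N,\qquad u=\tfrac a2\ln n .$$

Then $n=\Theta\big((N/\tau)/\ln(N/\tau)\big)$. Take the problem of Lemma 3 with $B=n^a$ and $\delta=1$, and divide its loss by $B$.

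The loss is now binary, and every parameter has risk at most $n^{-a}$. The risk achievable with $k$ independent samples is therefore at most $k^{-a}$ for every $k\ge1$. This is automatic for $k<n$, and it follows from Lemma 3(i) for $k\ge n$.

For large $n$ we have $Be^{-u}/u^5\ge1$. So Lemma 3(ii) gives Markov risk at least $cn^{-a}$.

Form the disjoint union of these problems over $(N,\tau)$, with loss $1$ when the parameter and the state belong to different components. One sample identifies the component. The union therefore has minimax risk at most $k^{-a}$ on $k$ independent samples, and it satisfies the claimed Markov lower bound.

For the Markov upper bound, apply (1) with overhead $2\ln(N/\tau)$ and $\lfloor N/(2\tau\ln(N/\tau))\rfloor$ samples. The thinning error is $O(\tau/N)$, which is absorbed because $a\le1$.

Finally, let $r_k$ be the minimax risk on $k$ independent samples. Apply (1) with $\tau=1$, overhead $3\ln k$ and $N=\lceil3k\ln k\rceil$. The Markov lower bound gives $r_k+O(k^{-2})\ge\Omega(k^{-a})$. Hence $r_k=\Theta(k^{-a})$. ∎

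## E Proof of Theorem 4

Use the labels and names of Appendix C.1, without tables, and take $\alpha=1$ and $\rho=1-e^{-1/\tau}$. The chain is reversible and lies in $\mathfrak M(\tau)$.

Let $\ell_\sigma(S,x)=0$ if $S$ consists of valid names from $n$ distinct classes, and let it be $1$ otherwise. The base algorithm returns the names in its sample, or any parameter if they are not distinct. Its risk is at most $n^2/M$.

Draw $\sigma$ uniformly. Up to $o(1)$ in total variation, the trajectory is a uniform sequence of distinct names, independent of the resets. Given the trajectory, any unobserved name is valid with probability $o(1)$.

Simulate the learner, answering every query with the constant function $1$. Its queries and its output form at most $Q+1$ sets. Each is a function of the trajectory and the learner's randomness.

Outside an event of probability $o(1)$, such a set has zero loss only if its names were observed at times $t_1<\dots<t_n$ with a reset in every gap. By Jensen's inequality, the probability of these resets is

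$$\prod_{i<n}\big(1-e^{-(t_{i+1}-t_i)/\tau}\big)\le\exp\Big(-\sum_{i<n}e^{-(t_{i+1}-t_i)/\tau}\Big)\le\exp\big(-(n-1)e^{-u}\big).$$

If none of the $Q+1$ sets has zero loss, the real execution agrees with the simulation and its output has loss $1$. A union bound and a large choice of $M$ complete the proof. ∎
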